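\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hth}{\hat\theta}

\begin{document}

\begin{center}
{\LARGE Power Laws from Market Self-Learning of Signals and Impact:\\[2mm] the Slow-Drift Limit}\\[5mm]
{\Large (or, How Gaussian News Gets Fat Tails)}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a market whose aggregate agent must learn the strength of its signals, and its own price impact, from the returns that its trading produces. Returns are linear, with $K$ unknown signal strengths and one unknown impact coefficient, all diffusing at a small rate $\eps$. The agent runs the exact Bayesian filter, trades a smooth function of its estimates, and randomizes at a temperature that is zero or of order $\eps$. Assuming a prior variance $O(\sqrt\eps)$ and a non-degeneracy condition, we prove that as $\eps\to0$ the market organizes itself into a steady state. In this state, rescaled order flow is a martingale whose variance rate is a quadratic function of its own recent trend. The strength $n<1$ of this feedback is generated dynamically, and we compute it. For a price-taking agent, $n=0$ and the limit is Brownian. If the agent reacts to its own impact, changes of order flow in the limit have a finite tail index between $1+1/n$ and $1+K/n$. So do returns over the learning horizon, if impact is non-zero. With one signal, the tails are asymptotically Pareto with index $1+1/n$. For a myopic risk-neutral agent at zero temperature, whose signal and capacity drift independently with equal relative volatilities, the index is exactly~3.
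\end{abstract}

\section{Introduction}

This paper shows that fat tails and volatility clustering can result from a market's attempt to learn about itself. All shocks in our model are Gaussian, returns are linear in the unknown parameters, and beliefs obey Bayes' rule. In a limit of slowly changing parameters, the outcome is a single stochastic differential equation with explicit coefficients (see Eq.(\ref{limit})).

Our starting point is the model of Halperin and Feldshteyn \cite{HF}. They merge all traders into one bounded-rational agent, an `Invisible Hand', whose returns are raised by predictive signals and lowered by its own impact. They argue that such a market is self-organizing, that it differs from a competitive equilibrium, and that its degree of rationality should be visible in data. However, their signal weights and impact are constants, which an outside observer estimates from past data. We ask what happens when these parameters keep changing, and the learning has to be done by the {\it market}.

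\subsection{Outline of the mechanism}

Let the expected return on a trade of size $u$ be $w-\mu u$. An agent that holds $u$ fixed learns this one number, but it cannot tell a weak signal $w$ from a strong impact $\mu$. It learns about $\mu$ only when $u$ departs from its recent average. On the other hand, any revision of $\mu$ moves the optimal trade, and so creates a new departure. A trend in order flow thus produces information, information produces volatility, and volatility produces trends.

The gain of this loop is set by the posterior variance of $\mu$. This variance builds up in quiet times, because $\mu$ drifts unobserved, and it is used up in bursts. It must therefore settle where the loop supplies as much information as the drift destroys. Unless the agent explores enough on its own, this requires a feedback of order {\it one}, however slow the drift is.

If parameters diffuse at a rate $\eps$, three time scales appear. Expected returns are learned over a {\it learning horizon} $\eps^{-1}$. The feedback tunes itself over times $\eps^{-3/2}$. The parameters themselves change appreciably over times $\eps^{-2}$.

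\subsection{Insights from the model}

We make this picture rigorous for one unknown impact coefficient, a smooth policy, a temperature $O(\eps)$ and a prior variance $O(\sqrt\eps)$, leaving out one degenerate case (Assumption~\ref{ass}). Within this setting, the three themes of \cite{HF} take a precise form.

{\it Self-organization} becomes a limit theorem: the market forgets its prior variance and reaches a computable level of feedback, even if it starts with perfect knowledge. {\it Competitive equilibrium} turns out to be special: a price-taker has Gaussian order flow, while an agent that reacts to its impact has fat tails. Finally, for one signal, {\it rationality} enters the tail index through an explicit formula. The more rational the market, the fatter the tails.

Sect.~\ref{related} reviews earlier work, and Sect.~\ref{model} sets up the model. Sect.~\ref{dynamics} derives the limiting dynamics, and Sect.~\ref{tails} describes their tails. Sect.~\ref{discussion} discusses limitations, and Sect.~\ref{summary} concludes. The proofs are completed in Appendices A and B.

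\section{Related work}\label{related}

\subsection{Can adaptive control make a system critical?}

The idea closest to ours is due to Patzelt and Pawelzik \cite{PP1,PP2}. They observed that a successful controller destroys the information it needs, and that this can generate power laws. They studied short-memory controllers of an unstable map, and an agent-based market. Bouchaud \cite{B} reviews this scenario as a candidate for self-organized criticality in finance. In control theory, a related effect is known as bursting \cite{And}. We add a limit theorem for an exactly Bayesian learner whose memory diverges, with a computed tail index.

\subsection{Learning and fat tails}

Benhabib and Dave \cite{BD} obtain power laws from constant-gain learning through Kesten-type random recursions \cite{Kes}. Their index depends on a gain chosen by the modeler, and tails become thinner as learning slows down. Sargent and Williams \cite{SW} study Kalman learning with a small perceived drift and a fixed amount of noise in the policy. Large moves are then rare `escapes', described by large deviations \cite{Wil}. We are not aware of an earlier proof that Bayesian learning gives a finite tail index which {\it survives} the limit of slow learning.

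Other derivations of the inverse cubic law start from heavy-tailed sizes of funds or orders \cite{Gab,SFK}. Our model has no heavy-tailed input.

\subsection{Learning from one's own actions}

With constant parameters, an agent that acts on its current estimates may stop learning \cite{LR,KZ}. P\'astor and Stambaugh \cite{PS} study such endogenous learning for a return that decreases linearly with the size of the active management industry. The opposite case, where a wrong model still gives the right action, is the self-tuning property of \cite{AW}. It corresponds to our Gaussian case.

\subsection{Trend-dependent volatility}

Zumbach \cite{Z} found that past price trends raise future volatility. Blanc, Donier and Bouchaud \cite{BDB} built this effect into quadratic Hawkes processes, and linked their continuous limit to fat-tailed Pearson diffusions. They also stress that volatility models lack an accepted derivation from the behavior of agents. Our limit has the same quadratic feedback, for order flow, and we derive both its form and its strength.

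\section{A self-learning market}\label{model}

\subsection{Returns and parameter drift}

We use a continuous-time version of the return model of \cite{HF}. There are $K$ strategies, one for each signal. The vector $u_t\in\mathbb{R}^K$ gives the mean amounts traded on them, and we call it the order flow. Trades are round trips, so there is no inventory. Cumulative excess returns follow
\begin{equation}\label{returns}
dY_t=(w_t-\mu_tu_t)\,dt+dB_t .
\end{equation}
A known residual covariance, and a known matrix multiplying the scalar $\mu$, can be absorbed by linear changes of $Y$, $w$ and $u$.

The parameters $\theta=(w,\mu)\in\mathbb{R}^{K+1}$ are hidden. We write $\hth_t$ and $\Pi_t$ for their posterior mean and covariance. They drift according to
\begin{equation}\label{drift}
d\theta_t=\eps\,Q(\hth_t)^{1/2}dW_t .
\end{equation}
The matrix $Q$ may be constant. Letting it depend on $\hth$ allows shocks proportional to the estimated size of the parameters.

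\subsection{Rewards and stochastic policy}

The expected one-period mean-variance reward is $u\cdot(\hat w-\hat\mu u)-\lambda|u|^2$. A myopic free-energy agent with inverse temperature $\beta$ draws its trade from a density proportional to $\exp(\beta\times\text{reward})$. A centered isotropic Gaussian reference policy would only add to $\lambda$. The trade is then Gaussian, with mean $f(\hth)$ and total variance $\eps\tau(\hth)$, where
\begin{equation}\label{markowitz}
f(\theta)=\frac{w}{2(\mu+\lambda)},\qquad
\tau(\theta)=\frac{K}{2\beta_0(\mu+\lambda)},\qquad \beta=\frac{\beta_0}{\eps},\quad 0<\beta_0\le\infty .
\end{equation}
Our theorems do not need this particular form. We take $u_t=f(\hth_t)$ with a {\it general} function $f$, and a general rescaled temperature $\tau\ge0$.

The random part of the trade averages out of Eq.(\ref{returns}). However, the agent can correlate it with returns to measure its impact. We model this by a second observation,
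\begin{equation}\label{second}
dY'_t=-\mu_t\sqrt{\eps\tau(\hth_t)}\,dt+dB'_t .
\end{equation}
Here $W,B,B'$ are independent standard Brownian motions. Eqs.(\ref{returns}), (\ref{drift}) and (\ref{second}), with an independent Gaussian prior, define the model.

\subsection{Beliefs}

Let $e$ be the last basis vector of $\mathbb{R}^{K+1}$, and let $H=H(u)=[\mathrm{Id},-u]$, so that $H\theta=w-\mu u$. The system is linear in $\theta$, with coefficients that depend only on past observations. When these coefficients are bounded, the posterior is Gaussian and solves the Kalman--Bucy equations \cite[Ch.~12]{LS}
\begin{equation}\label{kalman}
d\hth=\Pi H^TdI-\sqrt{\eps\tau}\,\Pi e\,dI',\qquad
\frac{d\Pi}{dt}=\eps^2Q-\Pi\,(H^TH+\eps\tau ee^T)\,\Pi .
\end{equation}
The innovations $dI=dY-H\hth\,dt$ and $dI'=dY'+\hat\mu\sqrt{\eps\tau}\,dt$ are independent standard Brownian motions. If the coefficients are smooth only on an open set $\cO$, localization defines the model until $\hth$ leaves $\cO$. Note that Eq.(\ref{kalman}) is {\it non-linear}, because $H$ depends on $\hth$ through the policy.

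\section{Market dynamics: dynamically generated feedback}\label{dynamics}

\subsection{Coefficients}

All the following quantities are functions of $\theta$, with $u=f(\theta)$. The drift of parameters is described by
\[
G=(HQH^T)^{1/2},\quad A=\tfrac12G^{-1},\quad b=G^{-1}HQe,\quad q=e^TQe,\quad q_0=q-|b|^2 .
\]
Here $q_0$ is the variance of a shock to $\mu$, given the shock to the expected return $w-\mu u$. It is positive when $Q$ is positive definite. The policy is described by
\[
J=\partial_wf,\qquad v=Ju+\partial_\mu f,\qquad \Gamma=JG+vb^T .
\]
These definitions give
\begin{equation}\label{Df}
Df=JH+ve^T,\qquad Df\,Q\,Df^T=\Gamma\Gamma^T+q_0vv^T .
\end{equation}
Thus $v$ is the response of the trade to estimated impact, {\it at a fixed forecast of the current return}. We say that the agent reacts to its impact if $v\ne0$. Finally, we set
\begin{equation}\label{n}
a=v^TAv,\qquad \gamma=\tau+\tr(\Gamma^TA\Gamma),\qquad
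p_*=\sqrt{\frac{q_0}{\gamma+aq_0}},\qquad n=ap_*^2=\frac{aq_0}{\gamma+aq_0}.
\end{equation}

\begin{assumption}\label{ass}
The functions $f,\sqrt\tau,Q$ do not depend on $\eps$ and are smooth on an open set $\cO$. On this set, $Q$ is positive definite and $\gamma>0$. The prior has a fixed mean $\hth_0\in\cO$, and a covariance $0\le\Pi_0\le p_0\sqrt\eps\,\mathrm{Id}$ for some constant $p_0$.
\end{assumption}

The condition $\gamma>0$ fails only if $\tau=0$ and $\Gamma=0$ simultaneously. It implies $n<1$.

\subsection{Rescaled filter}

Put $\delta=\sqrt\eps$, use the clock $s=\eps t$, and rescale $I,I'$ to be standard Brownian motions in this clock. For $\Sigma=\Pi/\eps$, which is positive definite at positive times, Eq.(\ref{kalman}) gives
\begin{equation}\label{riccati}
\dot\Sigma=Q-\Sigma\,(H^TH+\delta^2\tau ee^T)\,\Sigma,\qquad
d\langle\hth\rangle=\delta^2(Q\,ds-d\Sigma).
\end{equation}
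We introduce the variables
\[
p=\delta\Sigma_{\mu\mu},\qquad \bar u=\frac{\Sigma_{w\mu}}{\Sigma_{\mu\mu}},\qquad
\hat G=\Sigma_{ww}-\Sigma_{\mu\mu}\bar u\bar u^T,\qquad U=\Sigma_{\mu\mu}(u-\bar u).
\]
Here $p=\Pi_{\mu\mu}/\sqrt\eps$ is the rescaled uncertainty about impact, and $\bar u$ is the trade whose return the agent knows best. We have
\begin{equation}\label{blocks}
H\Sigma e=-U,\qquad H\Sigma H^T=\hat G+\Sigma_{\mu\mu}(u-\bar u)(u-\bar u)^T .
\end{equation}
Let $dM=-U\cdot dI-p\sqrt\tau\,dI'$. Its variance rate is $\nu=|U|^2+\tau p^2$. The filter now reads, {\it exactly},
\begin{align}
d\hat\mu&=\delta\,dM,\qquad d\hat w=\delta\,(\hat G\,dI+\bar u\,dM),\label{mean}\\
dp&=\delta\,(q-\nu)\,ds,\label{p}\\
dU&=\frac p\delta\,du-\big[Gb+\hat GU+\nu(u-\bar u)\big]ds,\label{U}\\
d\hat G&=\big[H(\bar u)QH(\bar u)^T-\hat G^2\big]ds .\label{G}
\end{align}
Eqs.(\ref{mean})--(\ref{U}) follow from Eqs.(\ref{kalman}), (\ref{riccati}) and (\ref{blocks}). For Eq.(\ref{G}), differentiate $\Sigma^{-1}$ and note that its first $K$ rows are $\hat G^{-1}H(\bar u)$.

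\subsection{Information balance}

Eqs.(\ref{mean}) and (\ref{p}) show that $\hth$ and $p$ are slow. Let us freeze them, and replace $\bar u$ by $u$ and $\hat G$ by $G$. Appendix A justifies these steps. We get $du/\delta=JG\,dI+v\,dM$, and the centered variable $x=U+b$ solves
\begin{equation}\label{frozen}
dx=-Gx\,ds+p\,(\Gamma-vx^T)\,dI-p^2\sqrt\tau\,v\,dI' .
\end{equation}
Let $\cL$ be the generator of Eq.(\ref{frozen}), and put $\tilde\nu=|x|^2+\tau p^2$. Then
\begin{equation}\label{LPhi}
\cL(x^TAx)=-(1-ap^2)\tilde\nu+p^2\gamma-2p^2v^TA\Gamma x,\qquad q-\nu=q_0-\tilde\nu+2b\cdot x .
\end{equation}
Since $\cL x=-Gx$, the linear terms can be removed. Define
\[
\varphi=\frac{x^TAx-2p^2v^TA\Gamma G^{-1}x}{1-n}-2b^TG^{-1}x .
\]
Using $(1-n)q_0=\gamma p_*^2$ and $n=ap_*^2$, we obtain
\begin{equation}\label{balance}
q-\nu-\cL\varphi=\frac{\gamma+a\tilde\nu}{1-n}\,\big(p_*^2-p^2\big).
\end{equation}
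This identity explains the self-organization. To leading order, $\delta$ times its left-hand side is the drift of $p-\delta\varphi$. The right-hand side has the sign of $p_*-p$ for {\it every} $x$. This holds even when $ap^2\ge1$, where Eq.(\ref{frozen}) has no stationary variance and ordinary averaging is unavailable.

\subsection{The steady state}

Setting $p=p_*$ and $X=x/p_*$ in Eq.(\ref{frozen}), we arrive at
\begin{equation}\label{limit}
dX=-GX\,ds+dL,\qquad dL=\Gamma\,dI-p_*v\,\big(X\cdot dI+\sqrt\tau\,dI'\big).
\end{equation}
The difference $\Delta$ of two square-integrable solutions with the same noise satisfies
\begin{equation}\label{contraction}
\frac{d}{ds}\E\,\Delta^TA\Delta=-(1-n)\,\E|\Delta|^2 .
\end{equation}
The evolution is therefore a strict contraction in a quadratic Wasserstein distance. Hence it has a unique stationary law with finite variance. In the stationary state, $X_s=\int_{-\infty}^se^{-G(s-r)}dL_r$ is the exponentially weighted {\it trend} of $L$.

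We observe the actual market around a late time $t_\eps$. With $m(\theta)=w-\mu f(\theta)$, the rescaled change of order flow and the rescaled return in excess of its forecast are
\[
L^\eps_s=\frac{u_{t_\eps+s/\eps}-u_{t_\eps}}{\sqrt\eps},\qquad
Z^\eps_s=\sqrt\eps\,\Big(Y_{t_\eps+s/\eps}-Y_{t_\eps}-\frac s\eps\,m(\hth_{t_\eps})\Big).
\]

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, and let $\eps^{3/2}t_\eps\to\infty$ and $\eps^2t_\eps\to\cT\in[0,\infty)$. Suppose that the diffusion $d\Theta=Q(\Theta)^{1/2}dW$, $\Theta_0=\hth_0$, almost surely stays in $\cO$ up to time $\cT$. (This is automatic for $\cT=0$.) Then, as $\eps\to0$,
\[
\Big(\hth_{t_\eps},\ \Pi_{\mu\mu}(t_\eps)/\sqrt\eps,\ L^\eps,\ Z^\eps\Big)\ \Longrightarrow\ \big(\Theta_\cT,\ p_*(\Theta_\cT),\ L,\ Z\big)
\]
in law, with the locally uniform topology on paths. Given $\Theta_\cT$, the process $X$ is the stationary solution of Eq.(\ref{limit}) with coefficients evaluated at $\Theta_\cT$, $L_0=I_0=0$, and
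\[
Z_s=I_s+\int_0^s(GI_r-\mu L_r)\,dr .
\]
\end{theorem}

This is our first main result. It is proved in Appendix A.

\section{Dynamically generated power laws}\label{tails}

\subsection{Tail index}

The {\it tail index} of a random vector $V$ is $\sup\{r:\E|V|^r<\infty\}$. For an eigenvalue $g$ of $G$, let $v_g$ be the projection of $v$ on its eigenspace. Put $n_g=p_*^2|v_g|^2/(2g)$, so that $n=\sum_gn_g$.

\begin{theorem}\label{power}
Consider the stationary limit of Theorem~\ref{main} at a fixed $\theta\in\cO$, and let $s>0$.
\begin{enumerate}
\item[(i)] $L$ is a martingale with $\E L_sL_s^T=s\,Df\,Q\,Df^T$. If $v=0$, it is a Brownian motion.
\item[(ii)] If $v\ne0$, then $X_0$ and $L_s$ have the same tail index $\alpha$, and so does $Z_s$ when $\mu\ne0$. Moreover,
\[
2<1+\frac1n\le\alpha\le1+\frac1{\max_gn_g}\le1+\frac Kn .
\]
\item[(iii)] If $v\neq0$ and $K=1$, each variable $V$ in (ii) satisfies $\Prob(|V|>y)\sim c_Vy^{-\alpha}$ as $y\to\infty$, with $c_V>0$ and
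\begin{equation}\label{alpha}
\alpha=1+\frac1n=1+\frac{1+2G\tau/\sigma_f^2}{1-\varrho^2}.
\end{equation}
Here $\sigma_f^2=Df\,Q\,Df^T$, and $\varrho=\Gamma/\sigma_f$ is the correlation between shocks to the desired trade $f(\theta)$ and shocks to the expected return at a fixed trade.
\end{enumerate}
\end{theorem}

This is our second main result, proved in Appendix B. An agent that {\it knew} $\theta$ would have, in the limit, Brownian order flow with the covariance in (i). Self-learning thus leaves the total variance unchanged, and concentrates it in bursts.

\subsection{Competitive equilibrium vs the Invisible Hand}

A price-taking market solves $u=(w-\mu u)/(2\lambda)$. Then $f=w/(\mu+2\lambda)$ and $v=0$, so the limit is Gaussian. The agent of Eq.(\ref{markowitz}) has
\[
v=-\frac{u}{2(\mu+\lambda)},
\]
and has fat tails whenever $w\ne0$. The same holds for any finite number $N$ of Cournot traders with common beliefs. Their total trade is $f=Nw/((N+1)\mu+2\lambda)$, which gives $v=-u/((N+1)\mu+2\lambda)$.

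\subsection{An inverse cubic law}

Take Eq.(\ref{markowitz}) with $K=1$, $\lambda=0$, $\beta_0=\infty$ and $\cO=(0,\infty)^2$. Write the expected return as $w(1-u/k)$, where $k=w/\mu$ is the {\it capacity} of the signal. The optimal trade is $k/2$. Let the relative shocks $\xi_w,\xi_k$ to signal and capacity be independent, with positive variances $\sigma_w^2,\sigma_k^2$. This means that
\[
Q=\begin{pmatrix}w^2\sigma_w^2&w\mu\sigma_w^2\\ w\mu\sigma_w^2&\mu^2(\sigma_w^2+\sigma_k^2)\end{pmatrix}.
\]
The shock to the desired trade is $u\xi_k$, and the shock to the expected return is $w(\xi_w+\xi_k)/2$. Hence $\varrho^2=\sigma_k^2/(\sigma_w^2+\sigma_k^2)$, and in particular $\gamma>0$. The components of $\Theta$ are geometric Brownian motions, so Theorem~\ref{main} applies for every $\cT$. Eq.(\ref{alpha}) becomes
\begin{equation}\label{cubic}
\alpha=2+\frac{\sigma_k^2}{\sigma_w^2}.
\end{equation}
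The index does not depend on the signal, the impact, or the overall speed of their drift. For $\sigma_k=\sigma_w$ it equals $3$. As $\sigma_k/\sigma_w\to0$, the market approaches the critical point $n=1$, $\alpha=2$.

\subsection{Volatility clustering and implied rationality}

For $K=1$ and $v\ne0$, put $\varsigma=p_*v$, so that $\varsigma^2=2Gn$. The variance rate of order flow is a parabola in the trend:
\begin{equation}\label{parabola}
\frac{d\langle L\rangle}{ds}=S(X),\qquad S(X)=(\Gamma-\varsigma X)^2+\varsigma^2\tau .
\end{equation}
Solving the linear equations for the first two moments of $X$ gives
\[
\E[S(X_s)\mid X_0]=2Gn\,e^{-2G(1-n)s}X_0^2+\text{terms affine in }X_0 .
\]
A large move thus raises volatility for a time of order $1/(2G(1-n))$.

Eq.(\ref{parabola}) also gives $\tau=2\min S/S''$. The temperature is therefore the floor of the parabola, measured in units of its leading coefficient. For the agent of Eq.(\ref{markowitz}), this determines $\beta_0(\mu+\lambda)$, a version of the market-implied rationality proposed in \cite{HF}.

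\section{Discussion and future directions}\label{discussion}

\subsection{Which tails are explained?}

Our power laws belong to the limit $\eps\to0$. At a fixed $\eps$, and while $\hth$ stays in a compact set, the proof of Lemma~\ref{apriori} gives a Gaussian cutoff for $L^\eps_s$ at a scale $O(\eps^{-1/4})$. The fat tails concern order flow, and returns over the learning horizon. Instantaneous return surprises are exactly Gaussian. We therefore do not claim to explain high-frequency return tails or long memory. We also have not tested Eq.(\ref{cubic}) on data.

\subsection{Richer agents}

Our agent has no inventory and does not experiment on purpose. With several unknown impact coefficients, $p$ becomes a matrix, and the sign argument of Eq.(\ref{balance}) no longer applies. We leave these cases open, along with priors of order one and the critical case $\gamma=0$.

\section{Summary}\label{summary}

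A nearly rational market learns its impact largely from its own fluctuations. For one unknown impact coefficient, a slow drift and under Assumption~\ref{ass}, we proved that this forces a definite feedback from trends to volatility. The feedback vanishes for a price-taker. If the agent reacts to its impact, it produces a finite tail index, given for one signal by Eq.(\ref{alpha}).

\appendix
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\section*{Appendix A: Convergence to the steady state}
\setcounter{section}{1}\setcounter{subsection}{0}\setcounter{equation}{0}

We use the method of perturbed test functions \cite{PSV}. The main difficulty is that $x$ has no a priori moment bounds. We first bound $p$ from above without using moments. This bound yields moments, which in turn bound $p$ from below.

Fix a compact set $\cK\subset\cO$ with $\hth_0$ in its interior. Modify $f,\sqrt\tau,Q$ outside a neighborhood of $\cK$, so that they and their derivatives are bounded and $Q$ is uniformly positive definite. Put
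\[
\bar p=p_0+\max_\cK p_*+3,\qquad \ell=\delta^{-1/4},\qquad \bar s=(\cT+1)\delta^{-2}.
\]
All times refer to the clock $s$. Positive constants $c,C$ do not depend on $\delta$, and may change from line to line. Matrix norms are Frobenius norms.

\subsection{A priori control of the filter}

We use the comparison principle for Riccati equations. Suppose that symmetric matrices satisfy $\dot\Sigma_1+\Sigma_1N\Sigma_1\ge\dot\Sigma_2+\Sigma_2N\Sigma_2$. Then an initial ordering $\Sigma_1\ge\Sigma_2$ persists. Indeed, $\Delta=\Sigma_1-\Sigma_2$ satisfies $\dot\Delta\ge-F\Delta-\Delta F^T$ with $F=\frac12(\Sigma_1+\Sigma_2)N$, and variation of constants applies.

\begin{lemma}\label{apriori}
Let $\zeta$ be the smaller of $\bar s$ and the first time at which $p=\bar p$. Then $\tr\Sigma\le C/\delta$ on $[0,\zeta]$. There are positive numbers $\eta_\delta\to0$ such that, with probability tending to one,
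\[
|u-\bar u|+|\hat G-G(\hth)|\le\eta_\delta\quad\text{on }[2\ell,\zeta].
\]
\end{lemma}

\begin{proof}
Let $y=\tr\Sigma_{ww}$. Before $\zeta$, we have $|\Sigma_{w\mu}|^2\le y\bar p/\delta$. By Eq.(\ref{riccati}),
\[
\dot y\le C-|\Sigma_{ww}-\Sigma_{w\mu}u^T|^2\le C-\frac{y^2}{2K}+\frac{Cy}\delta .
\]
Since $y(0)\le Kp_0/\delta$, the first claim follows.

By the second part of Eq.(\ref{riccati}), the bracket of $\hth$, stopped at $\zeta$, grows by at most $C\delta$ on an interval of length $\ell$. The exponential martingale inequality bounds the probability of a move larger than $\delta^{0.45}$ on this interval by $C\exp(-c\delta^{-0.1})$. By a union bound, with probability tending to one, $\hth$ and $u$ oscillate by at most $C\delta^{0.45}$ on {\it every} subinterval of $[0,\zeta]$ of length $\ell$. We argue pathwise on this event.

Fix $s_1\in[\ell,\zeta]$, and let $u_1=u(s_1)$, $H_1=H(u_1)$, $z=(u_1,1)$. On $[s_1-\ell,s_1]$, consider $\Sigma_2=c(s-s_1+\ell)zz^T$. Since $Hz=u_1-u$, for small $c$ and $\delta$ we have
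\[
\dot\Sigma_2+\Sigma_2(H^TH+\delta^2\tau ee^T)\Sigma_2\le\big(c+Cc^2\ell^2\delta^{0.9}\big)zz^T\le Q .
\]
Comparison gives $\Sigma_{\mu\mu}(s_1)\ge c\ell$.

Now let $y=\tr H_1\Sigma H_1^T$ on the same interval. We have $H=H_1-(u-u_1)e^T$ and $|H_1\Sigma e|^2\le y\bar p/\delta$. Therefore
\[
\dot y\le C-|H_1\Sigma H^T|^2\le C-\frac{y^2}{2K}+C\delta^{-0.1}y .
\]
The right-hand side is at most $-y^2/(4K)$ once $y$ exceeds a constant times $\delta^{-0.1}$. Hence $y(s_1)\le C\delta^{-0.1}$, whatever the initial value. Eq.(\ref{blocks}) now gives
\[
|u-\bar u|^2(s_1)\le C\delta^{-0.1}/\ell=C\delta^{0.15}.
\]

Finally, let $s_1\ge2\ell$ and $G_1=G(\hth(s_1))$. On $[s_1-\ell,s_1]$, the source term of Eq.(\ref{G}) lies between $G_-^2$ and $G_+^2$, where $G_\pm=(1\pm o(1))G_1$. Comparison with the explicit solutions gives
\[
G_-\tanh(\ell G_-)\le\hat G(s_1)\le G_+\coth(\ell G_+).
\]
Both bounds equal $G_1+o(1)$, uniformly in $s_1$.
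\end{proof}

Eq.(\ref{p}) gives $p\le p_0+o(1)$ on $[0,2\ell]$. Let $\xi$ be the first time $s\ge2\ell$ at which
\[
p\ge\bar p,\quad\text{or}\quad \hth\notin\operatorname{int}\cK,\quad\text{or}\quad |u-\bar u|+|\hat G-G|\ge2\eta_\delta,\quad\text{or}\quad s=\bar s .
\]
Put $x=U+b(\hth)$ and $[x]=1+|x|$. On $[2\ell,\xi)$ we have $\delta|U|=p|u-\bar u|$, and so $\delta[x]=o(1)$. By Eq.(\ref{mean}), the diffusion coefficient of $\hth$ is $O(\delta[x])$. It\^o's formula for $f(\hth)$ gives
\begin{equation}\label{du}
du/\delta=J\hat G\,dI+\big(v-J(u-\bar u)\big)dM+O(\delta[x]^2)\,ds .
\end{equation}
We insert this into Eq.(\ref{U}), and also apply It\^o's formula to $b(\hth)$. This yields
\begin{equation}\label{dx}
\begin{split}
dx={}&\big(-Gx-\nu(u-\bar u)+o(1)[x]\big)ds\\
&+\big(p(\Gamma-vx^T)+o(1)[x]\big)dI-\big(p^2\sqrt\tau\,v+o(1)\big)dI' ,
\end{split}
\end{equation}
with error bounds that are deterministic and uniform on $[2\ell,\xi)$. The term $-\nu(u-\bar u)$ is $o(1)$ for bounded $x$. It is always a non-negative multiple of $-(x-b)$.

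\subsection{Upper bound on uncertainty}

For large $R$, take a smooth cutoff $0\le\chi\le1$ of the form $\chi_0(\log|x|/\log R)$, equal to $1$ for $|x|\le R$ and to $0$ for $|x|\ge R^2$. Then $|x||\nabla\chi|+|x|^2|\nabla^2\chi|\le C/\log R$. For $0\le\kappa<1$, set
\[
\psi=(1-\kappa)\chi\varphi,\qquad y=p-p_*(\hth)-\delta\psi(x,p,\hth).
\]
Since $\psi$ has compact support in $x$, Eqs.(\ref{mean}), (\ref{p}) and (\ref{dx}) give, for fixed $R$,
\begin{equation}\label{dy}
\text{drift of }y=\delta\big(\mathcal D+o(1)[x]^2\big),\qquad d\langle y\rangle\le C_R\delta^2[x]^2ds ,
\end{equation}
where $\mathcal D=q-\nu-\cL\psi$. The coefficients of $\cL$ grow linearly, so Eq.(\ref{balance}) implies
\begin{equation}\label{D}
\mathcal D=(1-\kappa)\chi\,\frac{\gamma+a\tilde\nu}{1-n}(p_*^2-p^2)+\big(1-(1-\kappa)\chi\big)(q-\nu)+O\Big(\frac{|x|^2}{\log R}\Big)1_{|x|\ge R}.
\end{equation}
The last constant does not depend on $R$ or $\kappa$.

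\begin{lemma}\label{upper}
We have $\Prob(p(\xi)\ge\bar p)\to0$. For each $0<\eta<1/4$ there is $C_\eta$ such that, with probability tending to one, $p\le p_*(\hth)+3\eta$ on $[C_\eta/\delta,\xi)$.
\end{lemma}

\begin{proof}
Consider the region $p\ge p_*+\eta$. For $|x|\le R$, Eq.(\ref{D}) gives $\mathcal D\le-(1-\kappa)c+\kappa(q-\nu)$. For $|x|\ge R$, it gives $\mathcal D\le\kappa(q-\nu)+C|x|^2/\log R$. Choose first $\kappa>0$ small, and then $R$ large. We obtain $\mathcal D\le-c[x]^2$ throughout the region.

Let $\cE=\exp(c_1(y-2\eta)/\delta)$. For small $c_1$, Eq.(\ref{dy}) shows that its drift in this region is at most $-c_2\cE$, with $c_2>0$. Outside the region, $\cE\le e^{-c_1\eta/(2\delta)}$, and its drift is at most $C[x]^2\cE\le C\delta^{-2}\cE$. Hence, for small $\delta$,
\[
\text{drift of }\cE\le-c_2\cE+\delta^3\quad\text{on }[2\ell,\xi).
\]
On $\{\xi>2\ell\}$, we have $\cE(2\ell)\le e^{c_1(p_0+1)/\delta}$, while $p=\bar p$ forces $\cE\ge e^{c_1(p_0+2)/\delta}$. As $\delta^3\bar s\to0$, optional stopping proves the first claim.

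The same drift bound gives
\[
\E[\cE(s);s<\xi]\le e^{c_1(p_0+1)/\delta-c_2(s-2\ell)}+\delta^3/c_2 .
\]
This tends to zero at $s=C_\eta/\delta$ if $C_\eta$ is large. By optional stopping from that time, the probability that $\cE$ reaches $1$ before $\xi$ is at most $o(1)+\delta^3\bar s$. Finally, $\cE<1$ implies $p\le p_*+3\eta$.
\end{proof}

\subsection{Moments and lower bound}

Since $n<1$ on $\cK$, we can fix $0<\eta_0<1/4$ with $\max_\cK a(p_*+4\eta_0)^2<1$. Let $s_0=C_{\eta_0}/\delta$. Let $\xi'$ be the smaller of $\xi$ and the first time $s\ge s_0$ at which $p\ge p_*+4\eta_0$. By Lemma~\ref{upper}, $\Prob(\xi'=\xi)\to1$.

\begin{lemma}\label{lower}
Let $s=s_\delta$ be deterministic, with $\delta s\to\infty$. Then $\E[|x(s)|^2;s<\xi']\le C$ for small $\delta$, with $C$ independent of the sequence. Moreover, $(p(s)-p_*(\hth(s)))1_{s<\xi'}\to0$ in probability.
\end{lemma}

\begin{proof}
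Let $\Psi=(1+x^TAx)^{1+\iota}$, with $\iota>0$. On $[s_0,\xi')$, Eq.(\ref{LPhi}) gives
\[
\cL\Psi\le(1+\iota)(1+x^TAx)^{\iota}\big(-c|x|^2+C+C\iota[x]^2\big)\le-c\Psi+C
\]
for small $\iota$. In the true dynamics (\ref{dx}), the error terms and the motion of $A(\hth)$ add $o(1)\Psi$ to this drift. The term $-\nu(u-\bar u)$ adds $o(1)$ for bounded $x$. For large $x$ its contribution is non-positive, because $x^TA(x-b)\ge0$. Thus the true drift is also at most $-c\Psi+C$. Since $\Psi(s_0)\le C\delta^{-2-2\iota}$ on $\{s_0<\xi'\}$, we conclude that
\begin{equation}\label{moments}
\E\big[|x(r)|^{2+2\iota};\,r<\xi'\big]\le C\qquad\text{for all }r\ge s_0+1/\delta .
\end{equation}

Now use $y$ with $\kappa=0$, and fix $\eta>0$. Where $p\le p_*-\eta$, Eq.(\ref{D}) gives
\[
\mathcal D\ge c-C|x|^21_{|x|\ge R},
\]
with $c,C$ independent of $R$. The bounded process $F=(-y-2\eta)_+^3$ vanishes outside this region for small $\delta$. By Eq.(\ref{dy}),
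\[
\text{drift of }F\le\delta\big(-cF+C|x|^21_{|x|\ge R}+o(1)[x]^2\big).
\]
We integrate from $s_0+1/\delta$ and use Eq.(\ref{moments}). Since $\delta s\to\infty$, this gives
\[
\limsup_{\delta\to0}\E[F(s);s<\xi']\le CR^{-2\iota}.
\]
The left-hand side does not depend on $R$, because $\delta\psi\to0$ uniformly. It is therefore zero. As $\eta$ is arbitrary, this is the required lower bound on $p$. Lemma~\ref{upper} gives the upper bound.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

By Lemmas~\ref{apriori} and~\ref{upper}, outside an event of vanishing probability, $\xi'$ is the smaller of $\bar s$ and the exit time of $\hth$ from $\operatorname{int}\cK$.

Consider $\hth$ in the clock $\delta^2s$, and continue it after $\xi$ as a diffusion with covariance $Q$. By Eq.(\ref{riccati}) and Lemma~\ref{apriori}, this is a continuous martingale whose bracket differs from the time integral of $Q(\hth)$ by $O(\delta)$. Such martingales converge in law to the diffusion with covariance $Q$, since its martingale problem is well posed \cite[Thm.~7.4.1]{EK}. This diffusion agrees with $\Theta$ until it leaves $\cK$.

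Let $s_1=\eps t_\eps$, so that $\delta s_1\to\infty$, and fix $T'>0$. By taking $\cK$ large, we can make $\limsup\Prob(\xi'\le s_1+T')$ arbitrarily small. It follows that $\hth(s_1)\Rightarrow\Theta_\cT$ in the unmodified model. Lemma~\ref{lower} then identifies the limit of $p(s_1)$.

Fix $T>0$, put $s_-=s_1-T$, and work on $\{\xi'>s_-\}$. Let $\tilde x$ solve Eq.(\ref{frozen}) from the initial value $x(s_-)$, with the same $I,I'$, and with parameters $\hth(s_-)$ and $p_*(\hth(s_-))$. Stop when $|x|$ reaches a fixed level. Until then, $p$ and $\hth$ move by $o(1)$ in probability on $[s_-,s_1+T']$. By Lemma~\ref{lower}, the coefficients of Eq.(\ref{dx}) then differ by $o(1)$ from the frozen ones, which are Lipschitz. Gronwall's inequality gives $\sup|x-\tilde x|\to0$ in probability, up to this stopping time and $\xi'$. The level can be sent to infinity, because $\tilde x$ is tight by Lemma~\ref{lower}.

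Let $x^\circ$ solve the same equation as $\tilde x$, but start at $s_-$ from an independent draw from its stationary law. By Eq.(\ref{contraction}), Lemma~\ref{lower} and the standard estimate for linear equations,
\[
\E\Big[\sup_{[s_1,s_1+T']}|\tilde x-x^\circ|^2;\ \xi'>s_-\Big]\le C_{T'}e^{-cT}.
\]
Given $\hth(s_-)$, the process $x^\circ/p_*$ is exactly the stationary solution of Eq.(\ref{limit}). Its law depends continuously on the parameters, by the same two estimates.

Since $dM=(b-x)\cdot dI-p\sqrt\tau\,dI'$, Eq.(\ref{du}) shows that, up to vanishing errors,
\[
dL^\eps=\Gamma\,dI-v\,(x\cdot dI+p\sqrt\tau\,dI').
\]
Likewise, Eq.(\ref{mean}) gives $dm(\hth)/\delta=G\,dI-\hat\mu\,dL^\eps$ up to vanishing errors. By the definition of the innovation,
\[
Z^\eps_s=I(s_1+s)-I(s_1)+\int_0^s\frac{m(\hth(s_1+r))-m(\hth(s_1))}{\delta}\,dr .
\]
We now replace $x$ by $x^\circ$. Letting $\delta\to0$, then $T\to\infty$, and finally $\cK\uparrow\cO$ completes the proof.\qed

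\section*{Appendix B: Tails of the steady state}
\setcounter{section}{2}\setcounter{subsection}{0}\setcounter{equation}{0}

Here we prove Theorem~\ref{power}. We now write $\cL$ for the generator of $X$ in Eq.(\ref{limit}).

\subsection{Variance and lower bound on the index}

Stationarity gives $\E X=0$. Taking expectations in Eq.(\ref{LPhi}) then gives $p_*^2(\E|X|^2+\tau)=q_0$. The mean variance rate of $L$ is therefore $\Gamma\Gamma^T+q_0vv^T$. If $v=0$, then $L=\Gamma I$. Together with Eq.(\ref{Df}), this proves (i).

Assume $v\ne0$ from now on, and let $\Phi=X^TAX$. Since $(v^TAX)^2\le a\Phi$, the variance rate of $\Phi$ is at most $4n\Phi|X|^2+C(1+|X|^3)$. For $r\ge2$, it follows that
\[
\cL(1+\Phi)^{r/2}\le\frac r2(1+\Phi)^{r/2-1}\Big(-\big(1-(r-1)n\big)|X|^2+C(1+|X|)\Big).
\]
If $r<1+1/n$, this is at most $-c(1+\Phi)^{r/2}+C$. The solution started at zero then has bounded $r$-th moments. By Fatou's lemma, the stationary law has a finite $r$-th moment. Hence $\alpha\ge1+1/n$.

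\subsection{Upper bound on the index}

Take $g$ with $v_g\ne0$. Let $z=v_g/|v_g|$, $\varsigma=p_*|v_g|$ and $y=z\cdot X$. The drift of $y$ is $-gy$, and its variance rate is
\begin{equation}\label{sig}
\sigma^2=|\Gamma^Tz-\varsigma X|^2+\varsigma^2\tau\ge\varsigma^2(y-y_0)^2,\qquad y_0=z^T\Gamma z/\varsigma .
\end{equation}
Suppose that $\E|X_0|^r<\infty$ for some $r>1+2g/\varsigma^2=1+1/n_g$. As the equation is linear, $\E\sup_{s\le1}|X_s|^r<\infty$. It\^o's formula and stationarity then give $\E\,\cL F(y)=0$ for every $C^2$ function with $|F''(y)|\le C(1+|y|)^{r-2}$.

By Eq.(\ref{sig}), there is $R$ such that $\cL|y|^r>0$ for $|y|>R$. Take $F=h(|y|^r)$, where $h$ is smooth and convex, vanishes up to $R^r$, is strictly increasing afterwards, and is eventually linear. Then $\cL F\ge h'\,\cL|y|^r\ge0$, and the last inequality is strict for $|y|>R$. Hence $|y|\le R$ almost surely.

By (i), $\E\sigma^2\ge q_0|v_g|^2>0$, so $y$ is not constant. One of the two endpoints of its support thus differs from $y_0$. By symmetry, say that it is the upper endpoint $y_+$. For $F=(y-y_++\eta)_+^3$,
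\[
\cL F=3(y-y_++\eta)_+\big(\sigma^2-gy\,(y-y_++\eta)_+\big).
\]
For small $\eta$, Eq.(\ref{sig}) makes this positive on $\{y_+-\eta<y\le y_+\}$, which has positive probability. It vanishes for smaller $y$. This contradicts $\E\,\cL F=0$, so $\alpha\le1+1/n_g$. Finally, $\max_gn_g\ge n/K$.

\subsection{Order flow and returns}

Up to a Gaussian term, both $L_s$ and $Z_s$ have the form $V=\int_0^sk(r)\,dL_r$, with $k(r)=1$ and $k(r)=-\mu(s-r)$ respectively. The Burkholder--Davis--Gundy inequality and stationarity show that $V$ has all moments of order below $\alpha$.

Conversely, the trace of the variance rate of $L$ is at least $\frac12p_*^2|v|^2|X|^2-|\Gamma|^2$. Also, $\E[|X_r|^2\mid X_0]\ge|e^{-Gr}X_0|^2$. If $k\not\equiv0$, these bounds give
\[
\E[|V|^2\mid X_0]\ge c|X_0|^2-C .
\]
By the conditional Jensen inequality, $V$ has no moment of order above $\alpha$. This proves (ii).

\subsection{One signal}

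For $K=1$, $X$ is a scalar diffusion with drift $-GX$ and variance rate $S(X)$ from Eq.(\ref{parabola}). Its stationary density is proportional to
\[
\frac1{S(y)}\exp\Big(-\int_0^y\frac{2Gz}{S(z)}\,dz\Big).
\]
If $\tau>0$, this holds on the whole line. If $\tau=0$, then $\Gamma\ne0$, and it holds on the half-line that contains $0$ and ends at the zero of $S$. At each infinite end, the density is asymptotic to a positive multiple of $|y|^{-2-1/n}$. Thus $\Prob(|X_0|>y)\sim cy^{-\alpha}$ with $\alpha=1+1/n$.

By linearity, $V=\Lambda X_0+\Lambda'$, where $(\Lambda,\Lambda')$ is independent of $X_0$ and has all moments. The Gaussian term of $Z_s$ can be included in $\Lambda'$. By the previous subsection, $\Lambda$ is not almost surely zero. Breiman's lemma \cite{Br} states that if $|X_0|$ has a regularly varying tail of index $\alpha$, and an independent $\Lambda$ has a moment of higher order, then
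\[
\Prob(|\Lambda X_0|>y)\sim\E|\Lambda|^\alpha\,\Prob(|X_0|>y).
\]
Adding $\Lambda'$ does not change this asymptotics. Finally, $a=v^2/(2G)$, $\gamma=\tau+\Gamma^2/(2G)$ and $\sigma_f^2=\Gamma^2+q_0v^2$. Eq.(\ref{n}) therefore becomes $n=(1-\varrho^2)/(1+2G\tau/\sigma_f^2)$, which proves (iii).\qed

\end{document}
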